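\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{pro}[thm]{Problem}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{exa}[thm]{Example}
\newtheorem{ass}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\K}{\mathbb K}
\newcommand{\bx}{\mathbf x}
\newcommand{\bv}{\mathbf v}
\newcommand{\bz}{\mathbf z}
\newcommand{\be}{\mathbf e}
\newcommand{\cL}{\mathcal L}
\newcommand{\cG}{\mathcal G}
\newcommand{\cV}{\mathcal V}
\newcommand{\cE}{\mathcal E}
\newcommand{\wt}{\widetilde}
\newcommand{\eps}{\varepsilon}
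\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{Almost Sure Stability Radii of Large Stochastic Populations\\
and the Mean-Field $H_\infty$ Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mean-field $H_2/H_\infty$ design certifies robustness through the norm $\|L\|$ of a mean-square input-output operator. This paper determines what that norm says about the underlying population of $N$ agents. The agents are linear and time-invariant, with state- and disturbance-dependent noise, and the mean-field model is mean-square stable and observable. They are coupled by an unknown adapted matrix $\Delta(t)$, and $r_N$ is the supremum of the bounds on $\|\Delta(t)\|$ that guarantee almost sure stability. We prove that $r_N\to1/\|L\|$ for complex $\Delta$, and also for real $\Delta$ when $\|L\|$ equals the norm of one uncoupled agent. In these cases the mean-field bounded real lemma is asymptotically necessary, as well as sufficient, for pathwise robust stability. If the critical Riccati solution is simple and the mean has a strict margin, the real radius obeys the sharp law $r_N^{-2}=\|L\|^2-(c_*+o(1))/\log^2N$, and we identify $c_*$. If instead the mean-field terms increase the norm, the complex radius converges at a polynomial rate. Finally, when they do not increase the norm, we compute the limiting worst-case $H_2$ cost per agent for constant affine terms.
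\end{abstract}

\section{Introduction}

Mixed $H_2/H_\infty$ control seeks a feedback that keeps the output energy small and tolerates uncertainty. Limebeer, Anderson and Hendel \cite{LAH} formulated it as a Nash game, and Chen and Zhang \cite{CZ} treated state-dependent noise. In this theory robustness means an inequality $\|L\|<\gamma$, where $L$ maps the disturbance to the output and both are measured in mean square.

In \cite{WMSS}, Wang, Meng, Shen and Shi proved a mean-field stochastic bounded real lemma, which expresses this inequality through Riccati equations. In \cite{FMTM}, the starting point of this paper, Fang, Moon, Tang and Meng added affine terms and studied open-loop and closed-loop equilibria on a finite horizon. They list infinite horizons and large-scale systems among the directions for further work. More recent papers treat partial observation \cite{XYM}, infinite-dimensional states \cite{SZMT} and model-free computation \cite{HJ}. For a class of uncertain multi-agent models, Albi, Herty and Segala \cite{AHS} pass to the mean-field limit in $H_\infty$ estimates.

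A mean-field model stands for finitely many agents, and one observes a single sample path of that population. It is therefore natural to ask how much uncertainty the population tolerates before this path diverges. For a deterministic plant, the complex stability radius is exactly the reciprocal of the $H_\infty$ norm \cite{HP86}. For It\^o systems, Hinrichsen and Pritchard \cite{HP98} obtained this reciprocal as a lower bound for the mean-square radius. Exact results are known when the uncertainty enters only the noise of a deterministic plant \cite{HP96}, or when it is constrained only in expectation and after integration in time \cite{UP}. These results do not cover an uncertainty that acts on the drift of a noisy plant and is bounded at each instant on each path. For such uncertainty the mean-square test can be very conservative. The agent $dx=(-ax+v)dt+sx\,dW$, $z=x$, with $a>s^2/2$, has $1/\|L\|=a-s^2/2$, while its almost sure radius is $a+s^2/2$.

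We show that this conservatism disappears in a large population, and we find the speed at which it does so. Throughout, the coefficients are constant, the mean-field model is stable and observable, and the uncertain interconnection may vary in time in any adapted way. The contributions are the following.
\begin{itemize}
\item \textbf{A converse to the mean-field small gain bound.} The complex almost sure stability radius of $N$ agents tends to $1/\|L\|$. So does the real radius if the mean-field terms do not increase the norm, in particular for copies of an ordinary It\^o system (Theorem~\ref{thm:limit}).
\item \textbf{The sharp finite-size correction.} Under a nondegeneracy condition (Assumption~\ref{ass:simple}), the real radius satisfies
\[
r_N^{-2}=\|L\|^2-\frac{\pi^2\mu^2+o(1)}{\beta\nu\,\log^2N}.
\]
Here $\beta$ and $\nu$ are computed from the critical Riccati solution, and $\mu$ is an entropy rate of the worst-case closed loop (Theorem~\ref{thm:sharp}). If the mean-field terms increase the norm, the complex radius converges at a polynomial rate instead.
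\item \textbf{Exact robust $H_2$ performance.} If the affine terms are constant and the mean-field terms do not increase the norm, the worst-case output power per agent converges to a Riccati expression at every uncertainty level below $1/\|L\|$ (Theorem~\ref{thm:H2}). Expressions of this kind are known as upper bounds for a single plant \cite{St,PM}.
\end{itemize}

Several ideas come from elsewhere. That many copies of a system can make a robustness bound exact is familiar from the structured singular value \cite{BFT}. Corrections of order $1/\log^2N$ were found by Brunet and Derrida \cite{BD} for fronts with a cutoff, and proved by B\'erard and Gou\'er\'e \cite{BG} for branching with selection. Our proofs also use semidefinite duality \cite{BV}, the standard coupling for propagation of chaos \cite{Sz}, averaging of a logarithm over a parameter in the spirit of \cite{He}, and perturbed test functions \cite{Ku}.

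Section 2 states the problem. Section 3 gives the infinite-horizon bounded real lemma and estimates that are uniform in $N$. Section 4 proves the three theorems, and Section 5 concludes.

\section{Preliminaries}

\subsection{Basic Notations}

Let $W,W_1,W_2,\dots$ be independent one-dimensional Brownian motions. The filtration is generated by them and by an independent atomless $\sigma$-field $\mathcal F_0$, which supplies auxiliary random variables. Coefficient matrices are real and constant. Signals take values over $\K=\R$ or $\K=\CC$.
\begin{itemize}
\item $\mathbb S^n$ is the space of real symmetric $n\times n$ matrices, and $|x|_P^2=x^*Px$ for $P\in\mathbb S^n$.
\item $\|f\|_T^2=\E\int_0^T|f|^2dt$ for a process $f$. We omit $T$ when $T=\infty$. For a matrix, $\|\cdot\|$ is the spectral norm.
\item $\wt A=A+\bar A$ for each coefficient $A$.
\item $\bx=(x_1,\dots,x_N)$, $|\bx|^2=\sum_i|x_i|^2$ and $\bar x=N^{-1}\sum_ix_i$.
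\item $C$ denotes constants that do not depend on $N$, on the time horizon or on the interconnection.
\end{itemize}

A pair $(F_1,F_2)$ is \emph{stable} if $dY=F_1Ydt+F_2YdW$ is exponentially stable in mean square. In that case there is $q_0\in(1,2]$ such that, for $1\le q\le q_0$ and $\Theta\ge1$, the solution of $dY=(F_1Y+f_1)dt+(F_2Y+f_2)dW$, $Y(0)=0$, satisfies
\begin{equation}\label{eq:moment}
\sup_{t\le\Theta}\E|Y|^{2q}+\Theta^{-1}\E\sup_{t\le\Theta}|Y|^{2q}
\le C\sup_{t\le\Theta}\E(|f_1|+|f_2|)^{2q}.
\end{equation}
To see this, apply It\^o's formula to the $q$th power of a quadratic Lyapunov function, and then the Burkholder--Davis--Gundy (BDG) inequality on unit intervals. We also use the inequality of von Bahr and Esseen \cite{vBE}: for independent centered real random variables,
\begin{equation}\label{eq:vBE}
\E\Big|\sum_i\xi_i\Big|^q\le2\sum_i\E|\xi_i|^q,\qquad 1\le q\le2.
\end{equation}

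\subsection{Problem Statement}

Consider the mean-field system with state in $\K^n$,
\begin{equation}\label{eq:MF}
\left\{\begin{aligned}
dX&=(A_1X+\bar A_1\E X+C_1v+\bar C_1\E v+b)\,dt
+(A_2X+\bar A_2\E X+C_2v+\bar C_2\E v+\sigma)\,dW,\\
z&=QX+\bar Q\E X.
\end{aligned}\right.
\end{equation}
The system of \cite{FMTM} with constant data takes this form once a feedback $u=UX+\bar U\E X+U_0$ is inserted. The corresponding population is
\begin{equation}\label{eq:N}
\left\{\begin{aligned}
dx_i&=(A_1x_i+\bar A_1\bar x+C_1v_i+\bar C_1\bar v+b)\,dt+g_i\,dW_i,\\
g_i&=A_2x_i+\bar A_2\bar x+C_2v_i+\bar C_2\bar v+\sigma,\\
z_i&=Qx_i+\bar Q\bar x,\qquad i=1,\dots,N.
\end{aligned}\right.
\end{equation}
We take $b=\sigma=0$ except in \eqref{eq:aux} and Section~\ref{sec:H2}. Let $L:v\mapsto z$ be the operator defined by \eqref{eq:MF} on $[0,\infty)$ with $X(0)=0$, acting on square-integrable adapted inputs.

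\begin{ass}\label{ass:main}
The pair $(A_1,A_2)$ is stable and $\wt A_1$ is Hurwitz. The pairs $(Q,A_1)$ and $(\wt Q,\wt A_1)$ are observable, and $L\ne0$.
\end{ass}

This assumption is in force throughout. Put $\gamma_*=\|L\|$. Let $\gamma_0$ be the same norm with all barred coefficients deleted, that is, the $H_\infty$ norm of one uncoupled agent. Neither number depends on $\K$. Multiplying an input by an independent random sign removes all means, so $\gamma_0\le\gamma_*$.

\begin{defn}
Let $\mathcal D_N^\K(\rho)$ be the set of progressively measurable matrices $\Delta(t)$ over $\K$ with $\|\Delta(t)\|\le\rho$. The \emph{almost sure stability radius} $r_N^\K$ is the supremum of those $\rho\ge0$ for which the solution of \eqref{eq:N} with
\[
\bv(t)=\Delta(t)\bz(t)
\]
tends to zero almost surely, for every initial state and every $\Delta\in\mathcal D_N^\K(\rho)$. We set $\sup\emptyset=0$.
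\end{defn}

Clearly $r_N^\CC\le r_N^\R$. The class covers sector-bounded nonlinear couplings. It cannot store energy, since $|\bv(t)|\le\rho|\bz(t)|$ at each instant on each path.

\begin{pro}
Determine the behavior of $r_N^\K$, and of the worst-case output power per agent, as $N\to\infty$.
\end{pro}

\section{A Bounded Real Lemma for the Mean-Field System and Its Finite Populations}

For $\gamma>0$ and $P,\Pi\in\mathbb S^n$, define the quadratic forms
\begin{align*}
M_\gamma^P(x,v)&=\gamma^2|v|^2-|Qx|^2-|A_2x+C_2v|_P^2-2\re x^*P(A_1x+C_1v),\\
\Psi_\gamma^P(m,v)&=\gamma^2|v|^2-|\wt Qm|^2-|\wt A_2m+\wt C_2v|_P^2,\\
\wt M_\gamma^{P,\Pi}(m,v)&=\Psi_\gamma^P(m,v)-2\re m^*\Pi(\wt A_1m+\wt C_1v).
\end{align*}
Our $P$ and $\Pi$ have the opposite sign to those of \cite{FMTM}. By Assumption~\ref{ass:main}, $M_\gamma^P\ge0$ implies $P>0$, and then $\wt M_\gamma^{P,\Pi}\ge0$ implies $\Pi>0$. The Riccati equation is
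\begin{equation}\label{eq:ARE}
\left\{\begin{aligned}
&PA_1+A_1^\top P+A_2^\top PA_2+Q^\top Q+V^\top\Lambda V=0,\\
&\Lambda=\gamma^2I-C_2^\top PC_2>0,\qquad V=\Lambda^{-1}(C_1^\top P+C_2^\top PA_2).
\end{aligned}\right.
\end{equation}
It says that $M_\gamma^P(x,v)=|v-Vx|_\Lambda^2$. We quote the stochastic bounded real lemma.

\begin{lem}[\cite{HP98,DMS}]\label{lem:SBRL}
For a stable pair $(A_1,A_2)$ the following are equivalent: $\gamma>\gamma_0$; the form $M_\gamma^P$ is positive definite for some $P\in\mathbb S^n$; equation \eqref{eq:ARE} has a solution for which $(A_1+C_1V,A_2+C_2V)$ is stable. Such a solution is unique.
\end{lem}

Denote this solution by $P_\gamma$ and its gain by $V_\gamma$. They are continuous in $\gamma$ by the implicit function theorem. The next lemma is the stationary form of the mean-field bounded real lemma of \cite{WMSS,FMTM}.

\begin{lem}\label{lem:MFBRL}
Let $\gamma>\gamma_0$ and $P=P_\gamma$. The following are equivalent.
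\begin{itemize}
\item[(i)] $\gamma>\gamma_*$.
\item[(ii)] $\inf\{\Psi_\gamma^P((\mathrm i\omega-\wt A_1)^{-1}\wt C_1v,v):\omega\in\R,\ v\text{ complex},\ |v|=1\}>0$.
\item[(iii)] $\wt M_\gamma^{P,\Pi}$ is positive definite for some $\Pi\in\mathbb S^n$.
\end{itemize}
\end{lem}

\begin{proof}
Put $w=v-\E v-V_\gamma(X-\E X)$. It\^o's formula for $|X-\E X|_P^2$ gives
\begin{equation}\label{eq:square}
\gamma^2\|v\|^2-\|z\|^2=\|\Lambda^{1/2}w\|^2+\int_0^\infty\Psi_\gamma^P(\E X,\E v)\,dt.
\end{equation}
The open loop and the loop closed by $V_\gamma$ are both stable. Hence $v\mapsto(w,\E v)$ is an isomorphism onto the product of the centered inputs and the deterministic inputs. Thus (i) holds exactly when the last integral is coercive in $\E v$, which by Plancherel's theorem is (ii). The equivalence of (ii) and (iii) is the strict Kalman--Yakubovich--Popov lemma \cite{Ra}.
\end{proof}

Write \eqref{eq:N} as $d\bx=(\mathbf A\bx+\mathbf C\bv)dt+\sum_j(\mathbf A^j\bx+\mathbf C^j\bv)dW_j$, $\bz=\mathbf Q\bx$. The norms of $\mathbf A,\mathbf C,\mathbf Q$ are bounded in $N$, and $\sum_j|g_j|^2\le C(|\bx|^2+|\bv|^2)$. For any $P,\Pi\in\mathbb S^n$, the drift of
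\[
\cV=\sum_i|x_i-\bar x|_P^2+N|\bar x|_\Pi^2
\]
equals
\begin{equation}\label{eq:drift}
\gamma^2|\bv|^2-|\bz|^2-\sum_iM_\gamma^P(x_i-\bar x,v_i-\bar v)
-N\wt M_\gamma^{P,\Pi}(\bar x,\bar v)+\frac1N\sum_i|g_i|_{\Pi-P}^2.
\end{equation}

\begin{lem}\label{lem:uniform}
The following hold for all large $N$.
\begin{itemize}
\item[(i)] If $0\le\lambda\le1$ and $d\be=((\mathbf A-\lambda)\be+\mathbf f^0)dt+\sum_j(\mathbf A^j\be+\mathbf f^j)dW_j$, then
\[
\E\sup_{t\le T}|\be|^2+\|\be\|_T^2\le C\Big(\E|\be(0)|^2+\sum_{j=0}^N\|\mathbf f^j\|_T^2\Big).
\]
\item[(ii)] If $\bx(0)=0$, then $\|\bz\|_T\le(\gamma_*+CN^{-1/2})\|\bv\|_T$.
\item[(iii)] If $\rho$ lies in a bounded set, $\Delta\in\mathcal D_N^\K(\rho)$ and $\bx(0)\ne0$, then $\log|\bx|$ is an It\^o process whose drift and quadratic variation density are bounded by $C$.
\end{itemize}
\end{lem}

\begin{proof}
(i) Solve two Lyapunov equations to get $P,\Pi>0$ with $M_\gamma^P(x,0)=\wt M_\gamma^{P,\Pi}(x,0)=|x|^2$. By \eqref{eq:drift} and Young's inequality, the drift of $\cV(\be)$ is at most $-|\be|^2/2+C\sum_j|\mathbf f^j|^2$ for large $N$. Integrate, and use the BDG inequality for the supremum.

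(ii) Let $\bx'$ solve \eqref{eq:N} with the same input, but with the noise term of agent $i$ replaced by $g_i'dW_i-N^{-1}\sum_jg_j'dW_j$. We call this the \emph{auxiliary system}. For it, the last term of \eqref{eq:drift} becomes $-N^{-1}\sum_i|g_i'|_P^2\le0$. Lemma~\ref{lem:MFBRL}, applied at every $\gamma>\gamma_*$, gives $\|\bz'\|_T\le\gamma_*\|\bv\|_T$.

The difference $\bx-\bx'$ satisfies the equation in (i), with $\sum_j|\mathbf f^j|^2=N^{-1}\sum_j|g_j'|^2$. Hence for large $N$, even if affine terms are present,
\begin{equation}\label{eq:aux}
\|\bx-\bx'\|_T^2\le\frac CN\big(\|\bx\|_T^2+\|\bv\|_T^2+NT|\sigma|^2\big).
\end{equation}
Without affine terms $\|\bx\|_T\le C\|\bv\|_T$ by (i), and (ii) follows.

(iii) The drift and the diffusion of $\bx$ have norm at most $C|\bx|$. Apply It\^o's formula.
\end{proof}

\section{Robust Stability and $H_2$ Performance of Large Populations}

\subsection{Construction of Destabilizing Interconnections}

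We shall turn a mean-field input that respects the bound $\rho$ in expectation into an interconnection that respects it on every path. A finite population eventually departs from its expected behavior, so the construction must be able to restart from any state. For this we need to know that the free output is rarely very small.

\begin{lem}\label{lem:small}
For every $k>0$ there is $k'>0$ such that, for all large $R$ and $N$, every solution of \eqref{eq:N} with $\bv=0$ and a deterministic unit initial state satisfies
\[
\int_0^R\PP\big(|\bz(t)|<e^{-k'R}\big)\,dt\le e^{-kR}.
\]
\end{lem}

\begin{proof}
Splitting $\bx(0)$ into its mean and its deviations, observability gives $\sum_{j<n}|\mathbf Q\mathbf A^j\bx(0)|^2\ge1/C$. Hence there are $j<n$ and a unit vector $l$ such that
\[
\varphi(s)=\re l^*\mathbf Qe^{\mathbf As}\bx(0)=\E\re l^*\bz(s)
\]
satisfies $|\varphi^{(j)}|\ge1/C$ on $[0,1/C]$. By the elementary sublevel set estimate, for small $\eta$ the set of $s\le\eta$ with $|\varphi(s)|<\eta^{2n}$ has measure at most $C\eta^2$.

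Take any other $s\le\eta$, and put $d=4n+2$. Let $p$ be the projection of $\re l^*\bz(s)$ on the Wiener chaoses of order at most $d$. Then $(\E p^2)^{1/2}\ge|\varphi(s)|\ge\eta^{2n}$. Iterating the variation of constants formula shows that the chaos of order $m$ has second moment at most $C(Cs)^m/m!$. So the remainder has second moment at most $C\eta^{d+1}$, and it exceeds $\eta^{2n+1}$ in modulus with probability at most $C\eta$.

The Carbery--Wright inequality \cite{CW} states that $\PP(|p|\le\delta(\E p^2)^{1/2})\le Cd\,\delta^{1/d}$ for a nonzero polynomial of degree at most $d$ in any number of Gaussian variables. It extends to our $p$ by $L^2$ approximation. Taking $\delta=2\eta$ gives
\[
\int_0^\eta\PP\big(|\bz(s)|<\eta^{2n+1}\big)\,ds\le C\eta^{1+1/d}.
\]
By the Markov property at the multiples of $\eta$,
\[
\int_0^R\PP\Big(|\bz(t)|<\eta^{2n+1}\inf_{s\le R}|\bx(s)|\Big)dt\le CR\eta^{1/d}.
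\]
Lemma~\ref{lem:uniform}(iii) and the exponential martingale inequality give $\PP(\inf_{s\le R}|\bx|<e^{-k''R})\le e^{-(k+1)R}$ for some $k''$. Now take $\eta=e^{-d(k+1)R}$.
\end{proof}

For an It\^o process $d\xi=\xi_1dt+\xi_2dW$ on a given interval, put
\[
[\xi]_q=\E\sup_t(|\xi|+|\xi_1|+|\xi_2|)^{2q}.
\]
Let $q_0$ be as in \eqref{eq:moment} for $(A_1,A_2)$. For vectors $v,z$ define
\begin{equation}\label{eq:rankone}
\Delta_\rho(v,z)=\frac{\rho\,vz^*}{|z|\max\{|v|,\rho|z|\}},\qquad \Delta_\rho(v,0)=0.
\end{equation}
This matrix has norm at most $\rho$, and $|\Delta_\rho(v,z)z-v|=(|v|-\rho|z|)_+$. The mean-field inputs below are functionals of $W$ and of auxiliary variables, so they have independent copies driven by the $W_i$.

\begin{prop}\label{prop:transfer}
Fix $q\in(1,q_0]$, $\kappa\in(0,1)$ and a compact set of values $\rho>0$. The following holds for all large $N$. Let
\[
\log N\le R\le N^{\kappa/100},\qquad\lambda=R^{-4},\qquad\Theta=R^6.
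\]
Suppose that \eqref{eq:MF} with $X(0)=0$ has a $\K$-valued input on $[0,\Theta]$ such that
\begin{equation}\label{eq:hyp}
[e^{-\lambda t}v]_q\le N^{q-1-\kappa},\qquad
\E\big[\rho^2|z(t)|^2-|v(t)|^2\big]\ge R^{-10}e^{2\lambda t}\quad(R\le t\le\Theta).
\end{equation}
Then for every $\bx(0)\ne0$ there is $\Delta\in\mathcal D_N^\K(\rho)$ with $\liminf_{t\to\infty}t^{-1}\log|\bx(t)|>0$ almost surely. In particular $r_N^\K\le\rho$.
\end{prop}

\begin{proof}
\textbf{Step 1: a reference trajectory.} Let $(X_i,v_i,Z_i)$ be independent copies of $(X,v,z)$. By \eqref{eq:moment} and the stability of $\wt A_1$, the number $B=[e^{-\lambda t}(X,v)]_q$ is at most $C\Theta N^{q-1-\kappa}$. Since $q\le2$,
\[
B^{1/q}\le C\Theta N^{(1-\kappa)/2},\qquad(NB)^{1/q}\le C\Theta N^{1-\kappa/2}.
\]
Put $f_i=e^{-2\lambda t}(\rho^2|Z_i|^2-|v_i|^2)$. The value, drift and diffusion coefficient of $f_i$ have $q$th moments at most $CB$. Apply \eqref{eq:vBE} to the initial values, to the drifts and, together with Doob's inequality, to the martingale parts. This gives
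\begin{equation}\label{eq:LLN}
\E\sup_{t\le\Theta}\Big|\sum_i(f_i-\E f_i)\Big|\le C\Theta(NB)^{1/q}\le C\Theta^2N^{1-\kappa/2}.
\end{equation}

By homogeneity assume $|\bx(0)|=1$, and let $(\bx^f,\bz^f)$ be the free response from this state. Apply Lemma~\ref{lem:small} with $k=q/(q-1)$, and put $\delta=e^{-k'R}$. Define $\bv^\circ=(v_i)_i$, except that $\bv^\circ(t)=0$ whenever $t\le R$ and $|\bz^f(t)|<\delta$. Let $(\bx^\circ,\bz^\circ)$ be the response of \eqref{eq:N} to $\bv^\circ$ from the zero state.

The process $\be=e^{-\lambda t}(\bx^\circ-\mathbf X)$ satisfies the equation of Lemma~\ref{lem:uniform}(i). Its forcing has two parts. The errors of the empirical means contribute at most $C\Theta B^{1/q}$ to the squared norm. By H\"older's inequality, the deleted input contributes at most $CNB^{1/q}Re^{-R}\le CRB^{1/q}$. Hence $\E\sup_t|\be|^2\le C\Theta B^{1/q}$.

The difference $\bz^\circ-\mathbf Z$ also contains the empirical mean error $\bar Q(\bar X-\E X)$ in each component. The argument for \eqref{eq:LLN}, with exponent $2$, gives $N\E\sup_te^{-2\lambda t}|\bar X-\E X|^2\le C\Theta^2B^{1/q}$. Since $\E\sup_te^{-2\lambda t}|\mathbf Z|^2\le CNB^{1/q}$ and $\Theta\le\sqrt N$, the Cauchy--Schwarz inequality yields
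\begin{equation}\label{eq:chaos}
\E\sup_{t\le\Theta}e^{-2\lambda t}\big||\bz^\circ|^2-|\mathbf Z|^2\big|
\le C\Theta\sqrt N B^{1/q}\le C\Theta^2N^{1-\kappa/2}.
\end{equation}
Let $\Omega_0$ be the event
\[
\sup_{t\le R}(|\bv^\circ|+|\bz^\circ|)\le N^2,\qquad
\rho^2|\bz^\circ(t)|^2-|\bv^\circ(t)|^2\ge e^{2\lambda t}\quad(R<t\le\Theta).
\]
By \eqref{eq:hyp}--\eqref{eq:chaos} and Markov's inequality, $\PP(\Omega_0^c)\le CR^{22}N^{-\kappa/2}$.

\textbf{Step 2: the interconnection.} Let $\vartheta$ be uniform on $[-\delta N^{-3},\delta N^{-3}]$ and independent of everything above. Set
\[
\Delta(t)=\begin{cases}
\Delta_\rho(\vartheta\bv^\circ,\ \bz^f+\vartheta\bz^\circ),&0\le t\le R,\\
\Delta_\rho(\bv^\circ,\ \bz^\circ),&R<t\le\Theta.
\end{cases}
\]
On $\Omega_0$ we have $|\vartheta\bv^\circ|\le\rho|\bz^f+\vartheta\bz^\circ|$ for $t\le R$. Indeed, either the left side is zero, or it is at most $\delta/N$ while the right side is at least $\rho\delta(1-1/N)$. Pathwise uniqueness, applied up to the first time at which a defining inequality of $\Omega_0$ fails, gives $\bx(R)=\bx^f(R)+\vartheta\bx^\circ(R)$ on $\Omega_0$.

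On $[R,\Theta]$ the closed loop is a linear equation whose transition matrix $\Phi$ does not involve $\vartheta$. By the same localization, $\Phi\bx^\circ(R)=\bx^\circ(\Theta)$ on $\Omega_0$. Therefore, on $\Omega_0$,
\[
\bx(\Theta)=\Phi\bx^f(R)+\vartheta\bx^\circ(\Theta),\qquad
|\bx^\circ(\Theta)|\ge e^{\lambda\Theta}/C=e^{R^2}/C.
\]

\textbf{Step 3: logarithmic growth.} For vectors $p$ and $p'\ne0$, projection on $p'$ gives
\[
\frac12\int_{-1}^1\log|p+sp'|\,ds\ge\log|p'|-1.
\]
On $\Omega_0$ we use this to integrate out $\vartheta$. On $\Omega_0^c$ we use Lemma~\ref{lem:uniform}(iii) and the Cauchy--Schwarz inequality. Since $\log(\delta N^{-3})\ge-CR$ and $\Theta\PP(\Omega_0^c)^{1/2}\le CR^{17}N^{-\kappa/4}\le C$,
\[
\E\log|\bx(\Theta)|\ge\PP(\Omega_0)(R^2-CR)-C\ge1.
\]
The construction is measurable in the initial state, and this bound is uniform in it. Repeat it on successive intervals of length $\Theta$, normalizing the state and using fresh auxiliary variables each time. Given the preceding blocks, each increment of $\log|\bx|$ has mean at least $1$ and second moment at most $C\Theta^2$. The martingale strong law gives $\liminf_jj^{-1}\log|\bx(j\Theta)|\ge1$. Lemma~\ref{lem:uniform}(iii) and the Borel--Cantelli lemma control the intermediate times.
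\end{proof}

A \emph{pulse of length $T$} is a real It\^o input with $\E v(t)=0$ for all $t$, $v(0)=0$, and $v(t)=0$ for $t\ge T$. The barred coefficients play no role in its response. Giving the agents pulses at different times turns an integrated inequality into an instantaneous one.

\begin{lem}\label{lem:stagger}
Fix $a>0$, $q\in(1,q_0]$ and $\kappa\in(0,1)$. Let $T=a\log N$, and let $\rho$ stay in a compact subset of $(0,\infty)$. Suppose that for large $N$ there is a pulse of length $T$ with
\[
\|v\|^2\le CT,\qquad\rho^2\|z\|^2-\|v\|^2\ge T^{-2},\qquad[v]_q\le N^{q-1-2\kappa}.
\]
Then $r_N^\R\le\rho$ for large $N$.
\end{lem}

\begin{proof}
Take $R=T^2$ in Proposition~\ref{prop:transfer}. Let $S$ be uniform on $[0,\Theta]$, and use the input $v^\sharp(t)=e^{\lambda S}v(t-S)$, where the pulse is driven by the increments of $W$ after $S$ and vanishes before $S$. The first condition in \eqref{eq:hyp} is immediate. For $t\le\Theta$,
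\[
e^{-2\lambda t}\E\big[\rho^2|z^\sharp(t)|^2-|v^\sharp(t)|^2\big]
=\frac1\Theta\int_0^te^{-2\lambda s}\E\big[\rho^2|z(s)|^2-|v(s)|^2\big]ds.
\]
Here $\lambda=T^{-8}$, and $\E|z(s)|^2\le CTe^{-(s-T)/C}$ for $s\ge T$. So for $t\ge R$ the integral equals $\rho^2\|z\|^2-\|v\|^2+O(T^{-6})$. The right side is then at least $R^{-7}/2$, which gives the second condition.
\end{proof}

\subsection{The Limit of the Stability Radius}

\begin{lem}\label{lem:pulse}
Suppose $\gamma_0>0$. For every $T\ge1$ there is a pulse of length $T$ with
\[
\|v\|^2=T/2,\qquad\gamma_0^2\|v\|^2-\|z\|^2\le C/T,\qquad[v]_2\le Ce^{CT}.
\]
\end{lem}

\begin{proof}
By Lemma~\ref{lem:SBRL}, the affine space $\{M_{\gamma_0}^P:P\in\mathbb S^n\}$ misses the open cone of positive definite forms. Separation gives a nonzero positive semidefinite matrix, and hence a nonzero centered Gaussian vector $(y_0,v_0)$, with $\E M_{\gamma_0}^P(y_0,v_0)\le0$ for every $P$. The part linear in $P$ must vanish, so
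\begin{equation}\label{eq:dual}
\E\big[2y_0^\top P(A_1y_0+C_1v_0)+|A_2y_0+C_2v_0|_P^2\big]=0\quad\text{for all }P,
\qquad\E|Qy_0|^2\ge\gamma_0^2\E|v_0|^2.
\end{equation}
Stability excludes $v_0=0$, and we normalize $\E|v_0|^2=1$.

Write $v_0=Fy_0+\xi_1$ with $\xi_1$ independent of $y_0$. Let $\xi_2$ be an independent copy of $\xi_1$, and put $\xi(t)=\xi_1\cos\omega t+\xi_2\sin\omega t$ with $\omega=T^2$. Solve
\[
dy=(A_1+C_1F)y\,dt+\big((A_2+C_2F)y+C_2\xi\big)dW,\qquad y(0)=y_0.
\]
We have $\E[y(t)\mid\xi_1,\xi_2]=0$. By \eqref{eq:dual}, the covariance of $y_0$ is an equilibrium of the covariance equation of $y$. Thus $(y,\xi,\dot\xi)$ solves an autonomous linear equation and has constant second moments.

Let $\chi(t)=\sin(\pi t/T)$ on $[0,T]$ and $\chi=0$ elsewhere. Put $v=\chi(Fy+\xi)$. The first and third assertions are immediate. The response is $X=\chi y+e+e'$, where $e$ and $e'$ are the responses of the pair $(A_1,A_2)$ to the drifts $-\dot\chi y$ and $\chi C_1\xi$. Since $\ddot\xi=-\omega^2\xi$, the process $e'+\omega^{-2}\chi C_1\dot\xi$ has forcing of squared norm at most $CT/\omega^2$. Hence $\|e'\|^2\le CT^{-3}$, and
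\[
\|z\|^2\ge\|\chi Qy\|^2+2\E\int_0^\infty\chi\,\langle Qy,Qe\rangle\,dt-C/T.
\]
The first term is at least $\gamma_0^2\|v\|^2$.

Let $\Phi^0(t,s)$ be the transition matrix of $(A_1,A_2)$. The function $k(r)=\E\langle Qy(s+r),Q\Phi^0(s+r,s)y(s)\rangle$ does not depend on $s$, and $|k(r)|\le Ce^{-r/C}$. The middle term equals
\[
-2\int_0^\infty k(r)\int_\R\chi(s+r)\dot\chi(s)\,ds\,dr.
\]
Because $\int\chi\dot\chi=0$, the inner integral is at most $r\int\dot\chi^2\le Cr/T$ in modulus. This proves the second assertion.
\end{proof}

\begin{thm}\label{thm:limit}
Let Assumption~\ref{ass:main} hold. There are $C,\alpha>0$ such that, for all large $N$:
\begin{itemize}
\item[(i)] $r_N^\R\ge r_N^\CC\ge1/\gamma_*-CN^{-1/2}$;
\item[(ii)] if $\gamma_*=\gamma_0$, then $r_N^\CC\le r_N^\R\le1/\gamma_*+C/\log^2N$;
\item[(iii)] if $\gamma_*>\gamma_0$, then $r_N^\CC\le1/\gamma_*+CN^{-\alpha}$.
\end{itemize}
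In particular $r_N^\CC\to1/\|L\|$, and $r_N^\R\to1/\|L\|$ if $\gamma_*=\gamma_0$.
\end{thm}

\begin{proof}
(i) Suppose $\rho(\gamma_*+CN^{-1/2})<1$. Lemma~\ref{lem:uniform}(i)--(ii) gives
\[
\|\bz\|_T\le C|\bx(0)|+\rho(\gamma_*+CN^{-1/2})\|\bz\|_T.
\]
Hence $\bz$, $\bv$ and $\bx$ are square integrable on $[0,\infty)$. Apply Lemma~\ref{lem:uniform}(i) from times $t_j\to\infty$ with $\E|\bx(t_j)|^2\to0$. It gives $\E\sup_{t\ge t_j}|\bx|^2\to0$, so $\bx\to0$ almost surely.

(ii) Use the pulse of Lemma~\ref{lem:pulse} with $T=a\log N$. Take $q=q_0$ and $\kappa=(q-1)/4$, and choose $a$ so small that $[v]_q\le N^{q-1-2\kappa}$. If $\rho^{-2}=\gamma_*^2-C'/T^2$ with $C'$ large, then $\|z\|^2-\rho^{-2}\|v\|^2\ge1/T$. Lemma~\ref{lem:stagger} applies.

(iii) Let $P=P_{\gamma_*}$ and $V=V_{\gamma_*}$. Condition (ii) of Lemma~\ref{lem:MFBRL} fails at $\gamma_*$. The Hermitian form in that condition is continuous in $\omega$ and converges at the rate $O(1/|\omega|)$ at infinity. So for large $R$ there are $|\omega|\le R$ and a unit vector $v_0$ with
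\[
\Psi_{\gamma_*}^P(m,v_0)\le C/R,\qquad m=(\mathrm i\omega-\wt A_1)^{-1}\wt C_1v_0.
\]
Use the input $v=e^{(\lambda+\mathrm i\omega)t}v_0+V(X-\E X)$ with $\lambda=R^{-4}$. Uniformly in $\omega$,
\[
e^{-(\lambda+\mathrm i\omega)t}\E X=m+O(\lambda+e^{-t/C}).
\]
The pair $(\hat A_1,\hat A_2)$, where $\hat A_j=A_j+C_jV$, is stable. Hence the covariance of $e^{-\lambda t}X$ equals $S+O(\lambda+e^{-t/C})$, where
\[
\hat A_1S+S\hat A_1^\top+\hat A_2S\hat A_2^\top+gg^*=0,\qquad g=\wt A_2m+\wt C_2v_0.
\]
Equation \eqref{eq:ARE} gives $\tr\big((\gamma_*^2V^\top V-Q^\top Q)S\big)=-|g|_P^2$. Consequently, for $t\ge R$,
\[
e^{-2\lambda t}\E\big[\gamma_*^2|v|^2-|z|^2\big]=\Psi_{\gamma_*}^P(m,v_0)+O(\lambda+e^{-t/C})\le C/R.
\]
Also $\E|v|^2\ge e^{2\lambda t}$. So the second condition in \eqref{eq:hyp} holds with $\rho^{-2}=\gamma_*^2-C'/R$ and $C'$ large. For $q>1$ close to $1$, \eqref{eq:moment} gives $[e^{-\lambda t}v]_q\le CR^6$. Apply Proposition~\ref{prop:transfer} with $\kappa=(q-1)/2$ and $R=N^{\kappa/100}$.
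\end{proof}

\begin{rmk}
The proof gives mean-square convergence below the lower bound and almost sure exponential divergence at the upper bounds. The mean-square radii therefore have the same limits. For a constant mean-field feedback whose closed loop satisfies Assumption~\ref{ass:main}, the design requirement $\|L\|<\gamma$ is equivalent to $\lim_Nr_N^\CC>1/\gamma$.
\end{rmk}

\subsection{The Sharp Finite-Size Correction}

In this subsection $\K=\R$. For a solution of \eqref{eq:ARE}, write
\[
\hat A_j=A_j+C_jV,\qquad\cL(Y)=\hat A_1^\top Y+Y\hat A_1+\hat A_2^\top Y\hat A_2\quad(Y\in\mathbb S^n).
\]

\begin{ass}\label{ass:simple}
For some $\gamma>0$, equation \eqref{eq:ARE} has a solution $P$ with two properties.
\begin{itemize}
\item[(i)] Zero is an algebraically simple eigenvalue of $\cL$, with an eigenvector $H>0$. All other eigenvalues have negative real parts.
\item[(ii)] $\wt M_\gamma^{P,\Pi}$ is positive definite for some $\Pi\in\mathbb S^n$.
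\end{itemize}
\end{ass}

Under this assumption $e^{t\cL}Y\to\tr(\Sigma Y)H$ exponentially fast, where $\Sigma\ge0$, $\cL^*\Sigma=0$ and $\tr(\Sigma H)=1$. Let $\Phi_t$ and $\cG$ be the fundamental matrix and the generator of the \emph{critical loop} $dy=\hat A_1y\,dt+\hat A_2y\,dW$. Define
\begin{gather*}
h(y)=|y|_H^2,\qquad K=C_1^\top H+C_2^\top H\hat A_2,\qquad
\beta=\tr(K^\top\Lambda^{-1}K\Sigma),\qquad\nu=\tr(V^\top V\Sigma),\\
j(y)=\frac{2(y^\top H\hat A_2y)^2}{h(y)},\qquad
\cE_t(y)=\int_0^t\E j(\Phi_sy)\,ds=\E\Big[h(\Phi_ty)\log\frac{h(\Phi_ty)}{h(y)}\Big].
\end{gather*}
The last identity is It\^o's formula for the positive martingale $h(\Phi_ty)$, $y\neq0$. For an uncoupled agent with input $VX+w$, the drift of $h(X)$ is
\begin{equation}\label{eq:hdrift}
2w^\top KX+|C_2w|_H^2.
\end{equation}

\begin{lem}\label{lem:constants}
Under Assumptions~\ref{ass:main} and~\ref{ass:simple}, $\gamma=\gamma_*=\gamma_0$ and $\beta,\nu>0$. Moreover, as $t\to\infty$, $\cE_t(y)/t$ converges uniformly on $\{h=1\}$ to a constant $\mu\ge2(\tr H\hat A_2\Sigma)^2$.
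\end{lem}

\begin{proof}
It\^o's formula for $\E|X-\E X|_P^2+|\E X|_\Pi^2$ gives $\gamma_*\le\gamma$. Let $y$ be a centered solution of the critical loop with constant covariance $\Sigma$. The number $\E M_\gamma^{P'}(y,Vy)$ does not depend on $P'$, and it vanishes at $P'=P$. By Lemma~\ref{lem:SBRL}, $\gamma\le\gamma_0$.

If $\nu=0$, then $y$ is a free response with constant nonzero covariance, contrary to stability. Suppose $\beta=0$, so that $Ky=0$. Start an agent at $y(0)$ with the input $e^{-\delta t}Vy$. Its state is $X=e^{-\delta t}y+\xi$ with $\|\xi\|^2\le C\delta$. In \eqref{eq:hdrift} we then have $w=-V\xi$ and $KX=K\xi$. Integration over $[0,\infty)$ gives $-1=O(\delta)$, which is false for small $\delta$.

Fix $\tau>0$. Put $\mathsf h=\tr(H^{-1}\Phi_\tau^\top H\Phi_\tau)$ and $Y_\tau=\E[\Phi_\tau^\top H\Phi_\tau\log\mathsf h]$. If $h(x)=1$, then $h(\Phi_\tau x)\le\mathsf h$, and $h(\Phi_\tau x)$ is a probability density. Jensen's inequality gives
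\[
0\le x^\top Y_\tau x-\cE_\tau(x)
=\E\Big[h(\Phi_\tau x)\log\frac{\mathsf h}{h(\Phi_\tau x)}\Big]\le\log\E\mathsf h=\log n.
\]
Now $\cE_{k\tau}(x)=\sum_{i<k}\E\,\cE_\tau(\Phi_{i\tau}x)$, the function $\cE_t$ increases with $t$, and $e^{i\tau\cL}Y_\tau\to\tr(\Sigma Y_\tau)H$. So all limit points of $\sup_{h=1}\cE_t/t$ and of $\inf_{h=1}\cE_t/t$ lie in one interval of length $(\log n)/\tau$. Letting $\tau\to\infty$ proves uniform convergence. The lower bound on $\mu$ follows from the Cauchy--Schwarz inequality applied to $\E j(y)$.
\end{proof}

The next theorem has a simple interpretation. The best pulse of length $T$ loses $\pi^2/(\beta\nu T^2)$ in squared gain. Its energy is carried by a fraction of about $e^{-\mu T}$ of the agents, so $N$ agents can afford $T\approx(\log N)/\mu$. The main work is to show that no other interconnection does better.

\begin{thm}\label{thm:sharp}
Let Assumptions~\ref{ass:main} and~\ref{ass:simple} hold. Then
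\[
\lim_{N\to\infty}(\log N)^2\Big(\|L\|^2-\frac1{(r_N^\R)^2}\Big)=c_*:=\frac{\pi^2\mu^2}{\beta\nu}.
\]
\end{thm}

\begin{proof}
Put $\eps=1/\log N$ and $\rho^{-2}=\gamma_*^2-c\eps^2$, with $c>0$ fixed.

\medskip\noindent\textbf{Instability for $c>c_*$.}
Choose $\mu<\mu_1<\mu_2$ with $c>\pi^2\mu_2^2/(\beta\nu)$, and let $T=(\log N)/\mu_2$. For a small $\delta>0$ and $t\in[0,T]$, put
\[
\phi(t)=\delta+\sin\frac{\pi t}T,\qquad
V(t)=V+\frac{\dot\phi(t)}{\beta\phi(t)}\Lambda^{-1}K,\qquad
\chi(t)=\min\Big\{1,\frac t{\delta T},\frac{T-t}{\delta T}\Big\}.
\]
Let $y$ be an uncoupled agent under the feedback $V(t)$, started from a centered Gaussian vector with covariance $\delta^2\Sigma$. Its covariance satisfies $\dot S=\cL^*S+O(|S|/T)$. Thus $m=\tr(HS)$ satisfies $\dot m=O(m/T)$, and $S$ is bounded on $[0,T]$. The spectral gap then gives $S=m\Sigma+O(1/T)$. By \eqref{eq:hdrift}, $\dot m=2m\dot\phi/\phi+O(T^{-2})$. Hence
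\[
S(t)=\phi(t)^2\Sigma+O(1/T),
\]
with constants that depend on $\delta$.

Extend $\chi$ by zero and take the pulse $v=\chi V(t)y$. Its response is $X=\chi y+e$, where $e$ is the response of $(A_1,A_2)$ to the drift $-\dot\chi y$. For $T$ large in terms of $\delta$, and with $C$ independent of $\delta$,
\[
\|e\|^2\le C\|\dot\chi y\|^2\le C\delta/T,\qquad(\nu/2-C\delta)T\le\|v\|^2\le CT.
\]
Identity \eqref{eq:square} holds for any solution of \eqref{eq:ARE}, and it gives
\[
\gamma_*^2\|v\|^2-\|z\|^2
=\Big\|\chi\frac{\dot\phi}{\beta\phi}\Lambda^{-1/2}Ky-\Lambda^{1/2}Ve\Big\|^2
\le\frac1T\Big(\frac{\pi^2}{2\beta}+C\sqrt\delta\Big).
\]
Therefore
\[
\|z\|^2-\rho^{-2}\|v\|^2\ge\frac1{2T}\Big(\frac{c\nu}{\mu_2^2}-\frac{\pi^2}\beta-C\sqrt\delta\Big).
\]
Fix $\delta$ so that the bracket is positive.

By Lemma~\ref{lem:constants}, there is $\tau$ with $\cE_\tau<\mu_1\tau$ on $\{h=1\}$. On this compact set $\cE_\tau(x)$ is the derivative of $\E h(\Phi_\tau x)^q$ at $q=1$, and the second derivative is bounded for $1\le q\le2$. So for some $q\in(1,q_0]$,
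\[
\sup_{h(x)=1}\E h(\Phi_\tau x)^q<e^{(q-1)\mu_1\tau}.
\]
Since $V(t)-V=O(1/T)$, for large $T$ the same inequality holds for the flow of $y$ over each interval of length $\tau$. Iteration and the BDG inequality give
\[
[v]_q\le CTe^{(q-1)\mu_1T}=CTN^{(q-1)\mu_1/\mu_2}.
\]
Lemma~\ref{lem:stagger} applies with a small $\kappa$. Hence $r_N^\R\le\rho$ for large $N$.

\medskip\noindent\textbf{Stability for $c<c_*$.}
If $\mu=0$, the first part and Theorem~\ref{thm:limit}(i) already prove the theorem. Assume $\mu>0$ and $0<c<c_*$. Fix $\Delta\in\mathcal D_N^\R(\rho)$ and $\bx(0)\ne0$. We construct a bounded correction to $\log\cV$ that makes its drift uniformly negative.

\emph{Step 1: normalized variables.} Put
\[
y_i=\frac{x_i-\bar x}{\sqrt\cV},\qquad
w_i=\frac{v_i-\bar v}{\sqrt\cV}-Vy_i,\qquad
\zeta=\sqrt{\frac N\cV}\,(\bar x,\bar v),\qquad
\hat g_i=\frac{g_i}{\sqrt\cV}.
\]
The sums of squares of these variables are bounded by $C$. Write $d\log\cV=d_0\,dt+\sum_js_jdW_j$, and define the bounded nonnegative quantity
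\[
D=\frac{|\bz|^2-\rho^{-2}|\bv|^2}\cV+\sum_i|w_i|_\Lambda^2+\wt M_{\gamma_*}^{P,\Pi}(\zeta)+\frac12\sum_js_j^2.
\]
Call a term \emph{negligible} if it is $O(\eps D+\eps^3)$. This includes terms of order $\eps^2\sqrt D$ or $N^{-1/2}$. We have $|\bv|^2/\cV=\sum_i|Vy_i|^2+O(\sqrt D)$. By \eqref{eq:drift},
\begin{equation}\label{eq:d0}
d_0=-D+c\eps^2\sum_i|Vy_i|^2+\text{negligible}.
\end{equation}
Moreover,
\[
\hat g_i=\hat A_2y_i+p_i,\qquad
p_i=C_2w_i+N^{-1/2}(\wt A_2\ \ \wt C_2)\zeta,\qquad\sum_i|p_i|^2\le CD.
\]
With $g_{ij}=(\delta_{ij}-1/N)\hat g_j$, It\^o's formula gives
\begin{equation}\label{eq:dy}
dy_i=\Big[\hat A_1y_i+C_1w_i+\Big(\frac{|s|^2}8-\frac{d_0}2\Big)y_i-\frac12\sum_js_jg_{ij}\Big]dt
+\sum_j\Big(g_{ij}-\frac{s_j}2y_i\Big)dW_j.
\end{equation}

Let $f\in C^2(\R^n)$ satisfy $f(0)=0$, $\nabla f(0)=0$ and $\|\nabla^2f\|\le C_0\eps$. We claim that, up to negligible terms, the drift of $\sum_if(y_i)$ is
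\begin{equation}\label{eq:fdrift}
\sum_i\Big[\cG f(y_i)+w_i^\top\big(C_1^\top\nabla f(y_i)+C_2^\top\nabla^2f(y_i)\hat A_2y_i\big)\Big]+O\big(\eps\sqrt{DE}\big),
\end{equation}
where
\[
E=\sum_i|y_i|^4+\frac1N\Big(\sum_i|y_i|\Big)^2.
\]
The last constant depends on $f$ only through $C_0$.

To check this, expand using \eqref{eq:dy}. The terms containing $d_0$ or $|s|^2$ are negligible by \eqref{eq:d0}. The part $-\hat g_j/N$ of $g_{ij}$ contributes $O(\eps N^{-1/2})$. The remaining terms that contain $s$ are bounded by
\[
C\eps\sum_i|s_i||y_i||\hat g_i|\le C\eps\sqrt D\Big(\sum_i|y_i|^4\Big)^{1/2}+C\eps D.
\]
In $\frac12\sum_i\hat g_i^\top\nabla^2f(y_i)\hat g_i$, the terms quadratic in $p_i$ are $O(\eps D)$. The cross terms between $\zeta$ and $y_i$ are at most $C\eps\sqrt D\,N^{-1/2}\sum_i|y_i|$. This proves \eqref{eq:fdrift}.

\emph{Step 2: the profile.} Since $c<c_*$, we can fix $a>1$ and $\delta>0$ with
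\[
\frac{\pi\mu}{\sqrt{a\beta(c\nu+2\delta)}}>1+2\delta.
\]
The left side is the length of the existence interval of the tangent solutions of
\begin{equation}\label{eq:tan}
\mu\psi'+a\beta\psi^2+c\nu=-2\delta.
\end{equation}
So there is a smooth function $\psi$ on $\R$, with $\psi'$ compactly supported, that satisfies \eqref{eq:tan} on $[-1-\delta,\delta]$.

\emph{Step 3: the correctors.} By Lemma~\ref{lem:constants}, fix $\tau$ such that $\cE_\tau>0$ away from $0$ and
\[
\sup|\psi'|\cdot|\cE_\tau/\tau-\mu h|\le\delta h.
\]
The function $k_1=\tau^{-1}\int_0^\tau\cE_t\,dt$ is homogeneous of degree two and $C^2$ away from $0$. It satisfies $j+\cG k_1=\cE_\tau/\tau$. The range of $\cL$ is $\{Y:\tr\Sigma Y=0\}$, so there are quadratic forms $k_2,k_3$ with
\[
\cG k_2=\beta h-|Ky|_{\Lambda^{-1}}^2,\qquad\cG k_3=\nu h-|Vy|^2.
\]

One more corrector is needed to absorb $E$. Let $\Xi(u)=u^2/(1+u)$, and put
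\[
k(y)=\int_0^\tau\E\,\Xi(h(\Phi_ty))\,dt,\qquad k^{(N)}(y)=k(y)+N^{-1}k(\sqrt Ny).
\]
These functions and their gradients vanish at $0$, and their Hessians are bounded uniformly in $N$. The function $\Xi$ is strictly convex. For $y\ne0$ the variable $h(\Phi_\tau y)$ has mean $h(y)$, and it is not constant because $\cE_\tau(y)>0$. Hence
\[
\cG k(y)=\E\,\Xi(h(\Phi_\tau y))-\Xi(h(y))>0\qquad(y\ne0).
\]
By compactness, for each $\eta>0$ there is $C_\eta$ such that
\[
|y|^4\le\eta|y|^2+C_\eta\cG k(y)\quad(|y|_P\le1),\qquad
|y|\le\eta(1+|y|^2)+C_\eta\sqrt{\cG k(y)}\quad(y\in\R^n).
\]
Sum the first inequality over the points $y_i$. Average the second over the points $\sqrt Ny_i$, and use the Cauchy--Schwarz inequality. Since $\cG k^{(N)}(y)=\cG k(y)+N^{-1}(\cG k)(\sqrt Ny)$, we obtain, after renaming $\eta$,
\begin{equation}\label{eq:E}
E\le\eta+C_\eta\sum_i\cG k^{(N)}(y_i)\qquad\text{for every }\eta>0.
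\end{equation}

\emph{Step 4: the Lyapunov function.} With $\ell=\eps\log h(y)$, and a constant $C_*$ to be chosen, set
\[
f=\eps\psi(\ell)h+\eps^2\big[\psi'(\ell)k_1+a\psi(\ell)^2k_2+ck_3-C_*k^{(N)}\big].
\]
This function is $C^2$ on $\R^n$, because $\psi$ is constant near $-\infty$. We have $|\nabla\ell|\le C\eps/|y|$ and $\|\nabla^2\ell\|\le C\eps/|y|^2$. Therefore
\begin{gather*}
\nabla f=2\eps\psi(\ell)Hy+O(\eps^2|y|),\qquad\nabla^2f=2\eps\psi(\ell)H+O(\eps^2),\\
\cG f=\eps^2\big[\psi'(\ell)(j+\cG k_1)+a\psi(\ell)^2\cG k_2+c\,\cG k_3-C_*\cG k^{(N)}\big]+O(\eps^3h).
\end{gather*}
For large $N$ the constant $C_0$ of Step 1 can thus be taken independent of $C_*$. Write $h_i,\ell_i$ for the values at $y_i$. Up to a negligible sum, the terms containing $w_i$ in \eqref{eq:fdrift} are
\[
2\eps\psi(\ell_i)w_i^\top Ky_i\le a^{-1}|w_i|_\Lambda^2+a\eps^2\psi(\ell_i)^2|Ky_i|_{\Lambda^{-1}}^2.
\]
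Put $a'=(1-1/a)/4$. Add \eqref{eq:d0} and \eqref{eq:fdrift}, and apply Young's inequality to $\eps\sqrt{DE}$. For large $N$, the drift of $\mathcal W=\log\cV+\sum_if(y_i)$ is at most
\[
-a'D+\eps^2\sum_ih_i\big(\mu\psi'+a\beta\psi^2+c\nu+\delta\big)(\ell_i)
+\eps^2\Big(C'E-C_*\sum_i\cG k^{(N)}(y_i)\Big)+O(\eps^3),
\]
where $C'$ does not depend on $C_*$.

Every $\ell_i$ is at most $C\eps\le\delta$. The agents with $\ell_i<-1-\delta$ contribute at most $N^{-\delta}$ to $\sum_ih_i$. By \eqref{eq:tan}, the first sum in the display is therefore at most $-\delta\sum_ih_i+CN^{-\delta}$. The normalization by $\cV$ gives $1\le C(\sum_ih_i+D)$. So there is $\delta'>0$, independent of $C_*$ and $N$, with
\[
a'D+\delta\eps^2\sum_ih_i\ge3\delta'\eps^2.
\]
By \eqref{eq:E}, choose $C_*$ such that $C'E-C_*\sum_i\cG k^{(N)}(y_i)\le\delta'$. For large $N$ the drift of $\mathcal W$ is then at most $-\delta'\eps^2$, whatever the state and the interconnection.

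The sum $\sum_if(y_i)$ is bounded, and the martingale part of $\mathcal W$ has bounded quadratic variation density. Hence $\limsup_tt^{-1}\log\cV\le-\delta'\eps^2$ almost surely, and $r_N^\R\ge\rho$.
\end{proof}

\begin{rmk}
Assumption~\ref{ass:simple} persists under small changes of the coefficients. Regard \eqref{eq:ARE} and the vanishing of the leading eigenvalue of $\cL$ as equations for $(P,\gamma^2)$. The linearization of the first is $\cL(P')=(\gamma^2)'V^\top V$. Since $\nu>0$, it forces $(\gamma^2)'=0$ and $P'=tH$. The derivative of the eigenvalue in this direction is $2t\beta$. So the implicit function theorem applies.
\end{rmk}

\begin{exa}
Let $dx_i=(-ax_i-k\bar x+v_i)dt+sx_idW_i$ and $z_i=x_i$, with $s\ne0$, $r=a-s^2/2>0$ and $a+k>0$. Then $\gamma_0=1/r$, and $r_1^\R=a+k+s^2/2$.

If $(a+k)^2>a^2-s^4/4$, which includes $k=0$, Assumption~\ref{ass:simple} holds with $P=\gamma=1/r$, $V=r$ and $H=\Sigma=K=1$. Here $\beta=\nu=r^2$ and $\mu=2s^2$, so
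\[
r_N^\R=r+\frac{2\pi^2s^4+o(1)}{r\log^2N}.
\]
If $(a+k)^2<a^2-s^4/4$, Lemma~\ref{lem:MFBRL} gives $\gamma_*>\gamma_0$. The worst frequency is $\omega=0$, so the construction in Theorem~\ref{thm:limit}(iii) is real, and $r_N^\R=1/\gamma_*+O(N^{-\alpha})$ for some $\alpha>0$. Changing the mean-field coefficient alone thus switches the rate from logarithmic to polynomial.
\end{exa}

\subsection{Worst-Case $H_2$ Performance with Affine Terms}\label{sec:H2}

Let $b,\sigma\in\R^n$ be constant, $\K=\R$ and $\bx(0)=0$. The worst-case output power per agent is
\[
\mathcal J_N(\rho)=\sup_{\Delta\in\mathcal D_N^\R(\rho)}\ \limsup_{T\to\infty}\frac{\|\bz\|_T^2}{NT}.
\]
For $\gamma>\gamma_*$ define
\begin{gather*}
\varphi_\gamma(m,v)=|\wt Qm|^2+|\wt A_2m+\wt C_2v+\sigma|_{P_\gamma}^2-\gamma^2|v|^2,\\
J(\gamma)=\max\{\varphi_\gamma(m,v):\wt A_1m+\wt C_1v+b=0\}.
\end{gather*}
By Lemma~\ref{lem:MFBRL}(ii) at $\omega=0$, this problem is strictly concave. Its maximizer $(m_\gamma,v_\gamma)$ is continuous in $\gamma$. Taking $v=0$ shows that $J(\gamma)\ge0$.

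\begin{thm}\label{thm:H2}
Let Assumption~\ref{ass:main} hold, and suppose $\gamma_*=\gamma_0$. For $0<\rho<1/\gamma_*$,
\[
\lim_{N\to\infty}\mathcal J_N(\rho)=\inf_{\gamma_*<\gamma<1/\rho}\frac{J(\gamma)}{1-\rho^2\gamma^2}.
\]
\end{thm}

\begin{proof}
\textbf{Upper bound.} Fix $\gamma\in(\gamma_*,1/\rho)$ and take $\Pi$ from Lemma~\ref{lem:MFBRL}. By Lemma~\ref{lem:uniform}, $\|\bx\|_T^2+\|\bv\|_T^2\le CNT$ for large $N$. By \eqref{eq:aux}, the auxiliary system satisfies $\|\bz\|_T^2\le\|\bz'\|_T^2+CT\sqrt N$. It\^o's formula for $\sum_i|x_i'-\bar x'|_{P_\gamma}^2$ gives
\[
\|\bz'\|_T^2-\gamma^2\|\bv\|_T^2\le N\,\E\int_0^T\varphi_\gamma(\bar x',\bar v)\,dt.
\]
With the Lagrange multiplier $\eta$ of the problem defining $J(\gamma)$,
\[
\varphi_\gamma(m,v)+2\big(\Pi(m-m_\gamma)+\eta\big)^\top(\wt A_1m+\wt C_1v+b)
=J(\gamma)-\wt M_\gamma^{P_\gamma,\Pi}(m-m_\gamma,v-v_\gamma)\le J(\gamma).
\]
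The mean $\bar x'$ has no martingale part. Along it, the second term on the left is the derivative of $|m-m_\gamma|_\Pi^2+2\eta^\top m$, which is bounded below. So the integral of $\varphi_\gamma$ is at most $TJ(\gamma)+C$. Since $|\bv|\le\rho|\bz|$, we obtain $(1-\rho^2\gamma^2)\mathcal J_N(\rho)\le J(\gamma)+CN^{-1/2}$.

\medskip\noindent\textbf{Lower bound.} Suppose that \eqref{eq:MF} with $X(0)=0$ has a solution $(X,v)$ whose moments of order $2q$ are bounded in time, for some $q\in(1,2]$, and that
\[
\E|v(t)|^2\to p_v,\qquad\E|z(t)|^2\to p_z,\qquad p_v\le\rho^2p_z.
\]
We claim that $\liminf_N\mathcal J_N(\rho)\ge p_z$. Take independent copies $(\mathbf X,\bv^\circ,\mathbf Z)$, and use $\Delta=\Delta_\rho(\bv^\circ,\mathbf Z)$ from \eqref{eq:rankone}. Lemma~\ref{lem:uniform}, applied to $\bx-\mathbf X$, gives
\[
\|\bz-\mathbf Z\|_T\le(\gamma_*+CN^{-1/2})
\Big(\rho\|\bz-\mathbf Z\|_T+\big\|(|\bv^\circ|-\rho|\mathbf Z|)_+\big\|_T\Big)+C\sqrt T.
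\]
Now $(|\bv^\circ|-\rho|\mathbf Z|)_+^2\le(|\bv^\circ|^2-\rho^2|\mathbf Z|^2)_+$. By \eqref{eq:vBE}, the expectation of the right side has upper limit at most $CN^{1/q}$ as $t\to\infty$. Hence $\limsup_TT^{-1}\|\bz-\mathbf Z\|_T^2\le CN^{1/q}=o(N)$, which proves the claim.

For $\gamma>\gamma_*$, the input $v_\gamma+V_\gamma(X-\E X)$ has the required moment bounds by \eqref{eq:moment}. Its limiting powers are continuous in $\gamma$, and \eqref{eq:ARE} gives $p_z=J(\gamma)+\gamma^2p_v$. If $J(1/\rho)=0$, then $\wt Qm=0$ and $\wt A_2m+\sigma=0$ at $m=-\wt A_1^{-1}b$. In that case $J\equiv0$ and there is nothing to prove. Otherwise $p_v<\rho^2p_z$ for $\gamma$ near $1/\rho$. If equality occurs at some $\gamma\in(\gamma_*,1/\rho)$, then $p_z=J(\gamma)/(1-\rho^2\gamma^2)$ there, and the claim finishes the proof.

It remains to treat the case where $p_v<\rho^2p_z$ on the whole interval. Fix $\gamma$ in it and a small $\delta>0$. Since $\gamma_0=\gamma_*$, Lemma~\ref{lem:pulse} gives a pulse of some length $T_0$ with $\|z\|^2\ge(\gamma_*^2-\delta)\|v\|^2$. Start independent copies of it at the times $S+jT_0$, $j\ge0$, where $S$ is uniform on $[0,T_0]$, and give each copy an independent sign. This train has limiting powers $\|v\|^2/T_0$ and $\|z\|^2/T_0$, and bounded moments of order $2q$. Because of the signs, powers add when a multiple of the train is added to the previous input process.

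Since $\rho\gamma_*<1$, we can choose the multiple so that the total powers satisfy $p_v=\rho^2p_z$. They also satisfy $p_z\ge J(\gamma)+(\gamma_*^2-\delta)p_v$. The claim gives
\[
\liminf_{N\to\infty}\mathcal J_N(\rho)\ge\frac{J(\gamma)}{1-\rho^2(\gamma_*^2-\delta)}.
\]
Let $\delta\downarrow0$ and then $\gamma\downarrow\gamma_*$.
\end{proof}

\section{Conclusion}

For stable and observable time-invariant systems, the reciprocal of the mean-field $H_\infty$ norm is the limit of the complex almost sure stability radii of the finite populations. When the mean-field terms do not increase the norm, it is also the limit of the real radii, and the same Riccati equation gives the exact limiting robust $H_2$ cost. Under Assumption~\ref{ass:simple} with $\mu>0$, a finite population keeps an extra margin of exact order $1/\log^2N$, with the constant given in Theorem~\ref{thm:sharp}. The destabilizing interconnections used here are time-varying and adapted. We have not determined the radius for constant interconnections, the real radius in general when $\gamma_*>\gamma_0$, or the best exponent $\alpha$ in Theorem~\ref{thm:limit}(iii).

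\end{document}
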